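# Global Guarantees for Learning Item Response Theory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item Response Theory (IRT) models explain the answers of $n$ examinees to $m$ test items by latent abilities and item characteristics. They are fitted by local search on a non-convex likelihood. The coresets that make this search scalable control its single steps, but not its outcome. We prove guarantees for the outcome. In the two-parameter logistic (2PL) model with bounded parameters and positive discriminations, *every* stationary point of the likelihood has total Kullback–Leibler error $O(D^*+(n+m)\log M)$. Here $M$ is the number of responses and $D^*$ is the error of the best 2PL fit. This holds for every pattern of observed responses, including adaptive tests, and the second term is optimal up to the logarithm. The classical alternating algorithm approaches this error from every starting point. On complete, well-specified data, under mild conditions, every stationary point is an exact global optimum. In contrast, learning the three-parameter (3PL) model is NP-hard even when the data follow it exactly. Allowing $O(\log M)$ parameters per item removes this obstacle. For both models, error $O(D^*)+\varepsilon M$ is attainable in time $\tilde O((n+m)/\varepsilon^2)$.

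## 1 INTRODUCTION

Item Response Theory describes the probability that examinee $j\in[n]$ solves item $i\in[m]$ as an increasing function of a latent ability $\theta_j$. The shape of this function is governed by a few latent parameters of the item. Such models are used to score international school assessments, to run adaptive tests, and to compare machine learning systems on benchmarks.

The classical way to learn the parameters goes back to Birnbaum (1968). It maximizes the likelihood over the abilities and over the items in turn. Frick, Krivošija and Munteanu (2024) made this procedure scalable by replacing the input of each step with a *coreset*, a small weighted subset that preserves the objective of that step. Their theorems concern one step at a time. They also remark that they know of no rigorous guarantee for an algorithm that learns the latent parameters.

The obstacle is that the likelihood is not concave. Even if each step is solved exactly, the procedure might settle at a poor local optimum. The usual remedy is a spectral starting point, whose analysis needs responses that are missing nearly uniformly at random. Test data are rarely of this kind. Booklets overlap in a few items, and an adaptive test chooses each item in view of the previous answers.

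We show that the 2PL model needs no such remedy, and that the 3PL model has no efficient remedy unless the model is enlarged.

### 1.1 Our Contributions

Throughout, parameters are restricted to a bounded range, as is customary in implementations, and discriminations are bounded away from zero.

1. **The 2PL likelihood has no bad stationary points.** For every design, fixed or adaptive, every stationary point is within a constant factor of the best fit, up to a nearly optimal statistical term (Theorem 3.2). The model need not be correct. Fixed points of the marginal likelihood EM algorithm obey a similar bound (Corollary 3.3).
2. **The alternating algorithm works from every start.** This remains true when its steps are solved on coresets (Theorem 3.4). Subsampling gives a running time that does not depend on the number of responses (Corollary 3.5).
3. **On complete, well-specified data it converges to the exact global optimum**, provided the true parameters are non-degenerate and $\min\{m,n\}\ge C\log(mn)$ (Theorem 3.6).
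4. **Learning the 3PL model is NP-hard**, even from abundant data generated by a 3PL model (Theorem 3.8).
5. **A slightly larger model learns 3PL data efficiently.** It has logarithmically many parameters per item and satisfies the guarantees in 1 and 2 (Theorem 3.9).

The positive results share one idea. Describe an item by the *inverse* of its characteristic curve. In these coordinates, moving all parameters straight towards a second solution moves every single response probability towards its value in that solution. The pattern of observed responses therefore plays no role.

### 1.2 Related Work

**Estimation in IRT.** The Rasch model has a concave log-likelihood, and existence and uniqueness of its maximizer are well understood (Fischer, 1981). For models with unknown discriminations, Chen, Li and Zhang (2019) bound the error of the constrained *global* maximizer, which leaves open how to compute it. Chen and Li (2022) obtain nearly optimal rates by refining an initial estimate. Huang and Gu (2026) do so by spectral initialization, refinement and gradient descent. These results allow several ability dimensions and give entrywise bounds. They assume a correct model and randomly missing entries, and the algorithms need a good start. Convex relaxations need no start, but their error per response decays only like $\sqrt{(n+m)/M}$ (Davenport et al., 2014; Cai and Zhou, 2013). To our knowledge, the rate $\tilde O((n+m)/M)$ was not known to be attainable efficiently on arbitrary designs.

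**Optimization Landscapes.** Regularized matrix completion with random entries has no spurious local minima (Ge, Lee and Ma, 2016), whereas structured patterns can create exponentially many (Yalcin et al., 2022). For binary observations, the landscape results of Li, Zhu and Tang (2019) and Bi and Lavaei (2020) hold for small logits or near the truth. Closest to our work, Ma et al. (2018) and Fattahi and Sojoudi (2020) treat deterministic patterns for rank-one matrices whose factors are all positive. The 2PL logit matrix has rank two, has entries of both signs, and is seen through single bits. Dagan, Daskalakis and Kandiros (2022) prove global convergence of EM for a linear Gaussian model with one latent variable.

**Techniques.** Monotonicity of linear-fractional maps along lines is used in multi-view geometry (Kahl and Hartley, 2008). Averaging inverse distribution functions is the displacement interpolation of McCann (1997). Our main inequality is a noisy form of the weak quasi-convexity of Hardt, Ma and Recht (2018).

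**Coresets.** The construction of Frick et al. (2024) builds on coresets for logistic regression, whose size depends on a complexity parameter $\mu$ of the data (Munteanu et al., 2018; Munteanu and Omlor, 2024). Theorem 3.4 accepts any of these constructions. Our own bounds do not involve $\mu$.

## 2 PRELIMINARIES

**IRT Models.** Let $\sigma(z)=1/(1+e^{-z})$. In the 3PL model, examinee $j$ solves item $i$ with probability
$$c_i+(1-c_i)\,\sigma(a_i\theta_j-b_i).$$
The 2PL model is the case $c_i=0$. A *box* imposes $|\theta_j|,|b_i|\le R$, $\;0<a_-\le a_i\le a_+$, and $0\le c_i\le 1/2$.

We describe an item by the function $Q$ that maps a logit $z$ to the ability at which the item is solved with probability $\sigma(z)$.

**Definition 2.1.** A *convex item family* is a compact convex set $\mathcal Q$ in a $k$-dimensional linear space of $C^2$ functions on $\mathbb R$, such that all $Q\in\mathcal Q$ satisfy $0<s_-\le Q'\le s_+$ and have uniformly bounded $Q''$. The parameter space is $\mathcal X=[-R,R]^n\times\mathcal Q^m$. At $x=(\theta,Q_1,\dots,Q_m)$, examinee $j$ solves item $i$ with probability $\sigma(Q_i^{-1}(\theta_j))$.

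We put $\kappa=s_+/s_-$ and let $L$ be the maximum of $1$ and all attainable $|Q^{-1}(\theta)|$. We let $K\ge2$ be a common bound on $R$, $s_+$, $1/s_-$, $|Q(0)|$ and $|Q''|$. Then $\kappa\le K^2$ and $L\le 2K^2$.

A 2PL item has $Q(z)=d+sz$ with $s=1/a$ and $d=b/a$. Its box becomes the trapezoid $\{1/a_+\le s\le 1/a_-,\ |d|\le Rs\}$. Hence **the 2PL model is a convex item family**, with $k=2$ and $\kappa=a_+/a_-$.

**Data and Error.** The data are triples $(i_t,j_t,Y_t)$, $t\in[M]$, with $Y_t\in\{0,1\}$. The pair $(i_t,j_t)$ may depend on all earlier triples. Let $p_t$ be the probability of $Y_t=1$ given this pair and the earlier triples. We assume nothing about $p_t$. With $z_t(x)=Q_{i_t}^{-1}(\theta_{j_t})$, define
$$\ell_t(x)=\ln(1+e^{z_t(x)})-Y_tz_t(x),\qquad D_t(x)=\mathrm{KL}\big(p_t\,\|\,\sigma(z_t(x))\big).$$
The negative log-likelihood is $f=\sum_t\ell_t$, and the error is $D=\sum_tD_t$. We write $D^*=\min_{\mathcal X}D$, which is zero for a well-specified model. By Pinsker's inequality, $D$ is at least twice the sum of squared errors of the fitted probabilities.

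**Stationary Points.** Let
$$\operatorname{gap}(x)=\max_{u\in\mathcal X}\langle\nabla f(x),x-u\rangle .$$
A point is *stationary* if its gap is zero. This includes all local minima and saddle points, also on the boundary. For the 2PL model the notion is the same in the coordinates $(a,b)$ and $(d,s)$, since they are related by a diffeomorphism.

**The Alternating Algorithm with Accuracy $\eta\in[0,1]$.**

1. Choose any $x_0\in\mathcal X$.
2. For $\tau=1,2,\dots$, obtain $x_\tau$ from $x_{\tau-1}$ as follows.
   - (a) If $\tau$ is odd, minimize $f$ over the abilities up to an additive error $\eta M$.
   - (b) If $\tau$ is even, minimize $f$ over the items up to an additive error $\eta M$.

For the 2PL model both steps are convex logistic regression problems in the usual coordinates. Minimizing over a $(1+\varepsilon)$-coreset gives a $(1+4\varepsilon)$-approximation. Since $f\le(L+1)M$, such a step has accuracy $\eta=4\varepsilon(L+1)$.

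Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic operations.

## 3 GLOBAL GUARANTEES FOR IRT MODELS

### 3.1 2PL Models

We state Lemma 3.1 through Corollary 3.5 for all convex item families, because we reuse them for the 3PL model. Proofs that are not given here are in Appendix A.

**Lemma 3.1.** *For all $x,u\in\mathcal X$ there are weights $r_t=r_t(x,u)\in[1/\kappa,\kappa]$, depending on the data only through $(i_t,j_t)$, such that*
$$\langle\nabla z_t(x),x-u\rangle=r_t\,\big(z_t(x)-z_t(u)\big).$$
*Consequently,*
$$\langle\nabla f(x),x-u\rangle\ \ge\ \sum_t r_t\,\big(\ell_t(x)-\ell_t(u)\big).\tag{1}$$
*In the 2PL model, $r_t=a_{i_t}(x)/a_{i_t}(u)$.*

*Proof.* Let $\theta,Q,z$ be the ability, item and logit of response $t$ at $x$. Let $\tilde\theta,\tilde Q,\tilde z$ be those at $u$. The logit $z_\lambda$ at $(1-\lambda)x+\lambda u$ solves
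$$(1-\lambda)Q(z_\lambda)+\lambda\tilde Q(z_\lambda)=(1-\lambda)\theta+\lambda\tilde\theta.\tag{2}$$
Differentiating at $\lambda=0$ and using $Q(z)=\theta$ gives $Q'(z)\dot z_0=\tilde\theta-\tilde Q(z)=\tilde Q(\tilde z)-\tilde Q(z)$. So the first claim holds with
$$r_t=\frac1{Q'(z)}\int_0^1\tilde Q'\big(z+v(\tilde z-z)\big)\,dv.\tag{3}$$
Inequality (1) follows because $\ell_t$ is convex in the logit. ∎

The weights in (1) are unequal and the differences have both signs, so (1) does not make $f$ convex. However, subtract the loss of the true probability $p_t$ from both $\ell_t(x)$ and $\ell_t(u)$. The resulting terms have the *non-negative* conditional means $D_t(x)$ and $D_t(u)$. Unequal weights change a sum of non-negative terms by a factor of at most $\kappa$. A uniform martingale bound controls the deviations from the means, and we arrive at our main theorem. Let
$$\Gamma=(n+km)\ln(KM)+\ln(1/\delta).$$

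**Theorem 3.2.** *With probability at least $1-\delta$, all $x,u\in\mathcal X$ satisfy*
$$D(x)\le 3\kappa^2D(u)+C\kappa^2L\Gamma+2\kappa\,\langle\nabla f(x),x-u\rangle.\tag{4}$$
*In particular, every stationary point $x$ has $D(x)\le3\kappa^2D^*+C\kappa^2L\Gamma$.*

The design need not be random, balanced or connected. The bound is linear in the logit range $L$, although the curvature of the loss can be as small as $e^{-L}$. The gap is computable, so it also serves as a stopping criterion.

The term $n+m$ is necessary, already for complete and well-specified 2PL data. Take identical items and abilities $\pm c/\sqrt m$, or identical examinees and difficulties $\pm c/\sqrt n$, for a small constant $c$. Each sign is then guessed wrongly with constant probability, at constant cost. By Assouad's lemma, every estimator has worst-case expected error $\Omega(n+m)$.

Many IRT solvers maximize the marginal likelihood with the EM algorithm of Bock and Aitkin (1981). Fix a prior density $\pi\propto e^{-V}$ on $[-R,R]$ with $V\in C^1$, for instance a truncated normal. It need not describe the true abilities. For $Q\in\mathcal Q^m$ let
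$$F(Q)=-\ln\int e^{-f(\theta,Q)}\prod_j\pi(\theta_j)\,d\theta .$$
Averaging (4) over the posterior gives the following.

**Corollary 3.3.** *On the event of Theorem 3.2, every stationary point $Q$ of $F$ on $\mathcal Q^m$, and thus every fixed point of EM, satisfies*
$$\mathbb E\,D(\theta,Q)\le3\kappa^2D^*+C\kappa^2L\Gamma+2\kappa n\,(1+2R\|V'\|_\infty),$$
*where $\theta$ is drawn from the posterior under $Q$.*

By (4), a point with large error has a large gap. One of the two alternating steps must then make substantial progress.

**Theorem 3.4.** *With probability at least $1-\delta$, the following holds for every run of the alternating algorithm with accuracy $\eta$, from every start, and every $T\ge1$. Both $D(x_T)$ and $f(x_T)-\min f$ are at most*
$$C\kappa^2(D^*+L\Gamma)+K^{C}\Big(\frac1T+\sqrt\eta\Big)M.$$
*The same holds, with $\eta=0$, for the Frank–Wolfe iteration of Appendix A.3.*

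The number of iterations does not depend on $n$, $m$ or the design. Since the theorem applies to all designs, we may also thin out the data once, before the first iteration.

**Corollary 3.5.** *Suppose the design is fixed and the responses are independent. Let $\varepsilon\in(0,1/2)$, and suppose that*
$$M'=\big\lceil C\kappa^2L(n+km)\,\varepsilon^{-1}\ln\big(K(n+km)/\varepsilon\big)\big\rceil\le M.$$
*Run $K^C/\varepsilon$ Frank–Wolfe steps on $M'$ responses sampled uniformly without replacement. With probability at least $0.9$, the error of the result on the full data is at most $C\kappa^2D^*+\varepsilon M$. For a fixed 2PL box, the total time is $\tilde O((n+m)/\varepsilon^2)$.*

On an arbitrary design the parameters may be unidentifiable, and only the fitted probabilities can be controlled. On complete data we can say more. The weights in Lemma 3.1 are then nearly equal at all good solutions, and the statistical term disappears from the optimization error.

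**Theorem 3.6.** *For every 2PL box and every $\omega>0$ there is a constant $C$ with the following property. Let every examinee answer every item once, independently, according to a 2PL model $x^*\in\mathcal X$. Suppose that*

- *every $\theta_j^*$ and every $(d_i^*,s_i^*)$ has distance at least $\omega$ from the boundary of its range,*
- *the empirical variance of $\theta^*$ is at least $\omega$, and*
- *$\min\{m,n\}\ge C\ln(mn)$.*

*Then, with probability at least $1-C/(mn)$,*
$$f(x)-\min f\le C\operatorname{gap}(x)\qquad\text{for all }x\in\mathcal X.$$
*On this event every stationary point is a global minimizer, and the minimizer is unique up to an affine change of the ability scale. From every start, the alternating algorithm satisfies $f(x_T)\le(1+C/T+C\sqrt\eta)\min f$.*

For general data, a factor in front of $D^*$ that depends on the box is unavoidable.

**Proposition 3.7.** *Let $\rho$ be a constant. Suppose a polynomial-time algorithm, given data and a 2PL box, returns $x$ with $D(x)\le\rho D^*+K^{O(1)}(n+m)\ln M$. Then minimum feedback arc set has a polynomial-time $(\rho+o(1))$-approximation.*

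Such an approximation is NP-hard for $\rho<1.36$ (Karp, 1972; Dinur and Safra, 2005). Under the Unique Games Conjecture it is NP-hard for every constant $\rho$ (Guruswami et al., 2011).

### 3.2 3PL Models

Frick et al. (2024) report multiple local optima in their 3PL experiments. An average of two inverse 3PL curves with different guessing parameters is in general not an inverse 3PL curve, so Lemma 3.1 does not apply. We show that no other efficient method can take its place on general designs.

The reduction has two ingredients. Two 3PL items answered by the same three examinees can force a linear equation between their abilities. One item answered by four examinees confines their normalized abilities to a curve, parameterized by the guessing probability. A suitable line meets this curve exactly at $c=0$ and $c=1/2$, which gives a Boolean variable. For 3PL parameters, $D$ again denotes the total KL error of the fitted probabilities.

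**Theorem 3.8.** *Fix a 3PL box with $R\ge3$, $a_-\le1/6$ and $a_+\ge3$. There is $\varepsilon_0>0$ such that, for every $\zeta>0$, no randomized polynomial-time algorithm solves the following task unless $\mathrm{NP}=\mathrm{RP}$.*

*The input consists of independent responses on $M\ge(n+m)^{2-\zeta}$ distinct pairs, drawn from a 3PL model in the box. With probability at least $2/3$, the output must be 3PL parameters in the box with $D\le\varepsilon_0M$.*

For the 2PL model, Corollary 3.5 solves the corresponding task in time $\tilde O(n+m)$.

The hardness comes from insisting on an output in 3PL form. We can instead represent the derivative $Q'$ by a trigonometric polynomial with bounded values, which is a convex condition. Since 3PL curves are analytic, logarithmic degree suffices. Let $D^*_{\rm 3PL}$ be the least error of a 3PL model in the box.

**Theorem 3.9.** *Fix a 3PL box. For every $\gamma\in(0,1/2)$ there is an explicit convex item family with $\kappa,L=O(1)$ and $k,K=O(\log(1/\gamma))$ such that $D^*\le D^*_{\rm 3PL}+\gamma M$ on all data. Consequently:*

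1. *For $\gamma=1/M$ and any design, with probability at least $1-1/M$ every stationary point has error $O\big(D^*_{\rm 3PL}+(n+m\log M)\log M\big)$.*
2. *In the setting of Corollary 3.5, error $O(D^*_{\rm 3PL})+\varepsilon M$ is attained in time $\tilde O((n+m)/\varepsilon^2)$.*

## 4 CONCLUSIONS

For the 2PL model, the classical alternating algorithm and its coreset version are provably accurate from every start and on every design. For the 3PL model, a guarantee of this kind is NP-hard to achieve within the model, and it is restored by a small enlargement.

The results have limits. They concern one-dimensional abilities and binary responses. The constants in Theorems 3.6 and 3.9 may be exponential in the logit range. For EM we control the fixed points but give no rate of convergence. It remains open whether the dependence on $\kappa$ can be removed for well-specified data, and whether EM has a unique fixed point on short tests.

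## A OMITTED PROOFS

### A.1 Technical Details on Concentration

Let $p_t(1)=p_t$ and $p_t(0)=1-p_t$. Put $\xi_t(x)=\ell_t(x)+\ln p_t(Y_t)$. Write $\mathbb E_t$ for expectation given $(i_t,j_t)$ and the earlier data. For fixed $x$ we have $\mathbb E_t\xi_t(x)=D_t(x)$, $\;\mathbb E_te^{-\xi_t(x)}\le1$, and $\xi_t(x)\le L+1$. The first lemma is a standard comparison for log-likelihood ratios.

**Lemma A.1.** *For fixed $x$ and $|\lambda|\le 1/(2L+6)$, we have $\mathbb E_t\,e^{\lambda(\xi_t-D_t)}\le e^{|\lambda|D_t/2}$.*

*Proof.* Let $\psi(v)=e^v-1-v$. We claim that $\psi(\lambda\xi)\le\lambda^2(L+3)\psi(-\xi)$ for all $\xi\le L+1$.

If $\xi\le0$, the power series gives $\psi(\lambda\xi)\le\lambda^2\psi(|\xi|)$. If $0\le\xi\le L+1$, then $|\lambda\xi|\le1$, so $\psi(\lambda\xi)\le\lambda^2\xi^2$. Moreover $\xi^2\le(2+\xi)\psi(-\xi)$, because the difference $(2+\xi)e^{-\xi}-2+\xi$ vanishes at $0$ and has derivative $1-(1+\xi)e^{-\xi}\ge0$. This proves the claim.

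Since $\mathbb E_t\psi(-\xi_t)\le D_t$, we obtain
$$\mathbb E_te^{\lambda\xi_t}\le1+\lambda D_t+\lambda^2(L+3)D_t\le e^{\lambda D_t+|\lambda|D_t/2}.\qquad∎$$

**Lemma A.2.** *With probability at least $1-\delta$, all $x,u,v\in\mathcal X$ satisfy*
$$\Big|\sum_tr_t(x,u)\big(\xi_t(v)-D_t(v)\big)\Big|\le\frac12\sum_tr_t(x,u)D_t(v)+C\kappa L\Gamma.$$

*Proof.* Fix $x,u,v$ and put $\lambda_t=r_t/(\kappa(2L+6))$. These numbers are known before $Y_t$ is drawn. By Lemma A.1 and iterated conditioning, for either sign,
$$\mathbb E\exp\Big(\sum_t\big(\pm\lambda_t(\xi_t(v)-D_t(v))-\lambda_tD_t(v)/2\big)\Big)\le1.$$
By Markov's inequality, the claim for this triple holds with additive term $\kappa(2L+6)h$, except with probability $2e^{-h}$.

Equip $\mathcal Q$ with the seminorm $\max_{|z|\le L}(|Q(z)|+|Q'(z)|)$, and measure distances in $\mathcal X$ by the maximum over examinees and items. The bounds in Definition 2.1 and formula (3) show that $z_t$ and $r_t$ are $K^{O(1)}$-Lipschitz. The set $\mathcal Q$ has dimension at most $k$ and diameter $K^{O(1)}$. By the volume bound, $\mathcal X$ has a net of size $(KM)^{O(n+km)}$, independent of the data, such that rounding to the net changes every $z_t$ and $r_t$ by at most $1/M$. Take a union bound over triples of net points, with $h=C\Gamma$.

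With probability at least $1-\delta/2$, all $t$ satisfy $p_t(Y_t)\ge\delta/(4M)$, and then $|\xi_t|\le L+1+\ln(4M/\delta)$. Also $0\le D_t\le L+1$, and both $\xi_t$ and $D_t$ are $1$-Lipschitz in the logit. Rounding therefore changes both sides of the claim by $O(\kappa+L+\ln(M/\delta))=O(\kappa L\Gamma)$. ∎

### A.2 Bounding the Error of Stationary Points

*Proof of Theorem 3.2.* Apply Lemma A.2 with $v=x$ and with $v=u$. By (1),
$$\begin{aligned}\langle\nabla f(x),x-u\rangle&\ge\sum_tr_t\xi_t(x)-\sum_tr_t\xi_t(u)\\&\ge\frac12\sum_tr_tD_t(x)-\frac32\sum_tr_tD_t(u)-C\kappa L\Gamma\\&\ge\frac{D(x)}{2\kappa}-\frac{3\kappa}2D(u)-C\kappa L\Gamma.\end{aligned}$$
This is (4). For stationary $x$, let $u$ minimize $D$. ∎

*Proof of Corollary 3.3.* Let $u=(\vartheta,\tilde Q)$ minimize $D$, and let $\mathbb E$ refer to the posterior. Differentiating under the integral gives $\nabla F(Q)=\mathbb E\nabla_Qf(\theta,Q)$. This is also the gradient at $Q$ of the objective of the M-step, so fixed points of EM are stationary. Stationarity gives $\mathbb E\langle\nabla_Qf,Q-\tilde Q\rangle\le0$.

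The posterior density $\pi_j$ of $\theta_j$ is proportional to $e^{-f_j-V}$, where $f_j$ is the total loss of examinee $j$. Integration by parts yields
$$\mathbb E\big[(\theta_j-\vartheta_j)(f_j'+V')\big]=1-(R-\vartheta_j)\pi_j(R)-(R+\vartheta_j)\pi_j(-R)\le1.$$
Hence $\mathbb E\langle\nabla_\theta f,\theta-\vartheta\rangle\le n(1+2R\|V'\|_\infty)$. Now average (4) over $x=(\theta,Q)$. ∎

### A.3 Bounding the Number of Iterations

Let $Q_\lambda=(1-\lambda)Q+\lambda\tilde Q$. Differentiating (2) once and twice gives
$$Q_\lambda'\dot z=\tilde\theta-\theta-(\tilde Q-Q)(z),\qquad Q_\lambda'\ddot z=-Q_\lambda''\dot z^2-2(\tilde Q'-Q')\dot z.$$
Thus $|\dot z|,|\ddot z|\le K^{O(1)}$. So there is $\Lambda=K^{O(1)}\ge1$ such that the first two derivatives of $f$ along any segment in $\mathcal X$, parameterized by $[0,1]$, are bounded by $\Lambda M$.

If $\langle\nabla f(x),x-u\rangle=gM\ge0$, then $g\le\Lambda$, and Taylor's theorem gives
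$$f\big(x+(g/\Lambda)(u-x)\big)\le f(x)-Mg^2/(2\Lambda).\tag{5}$$
A *Frank–Wolfe step* makes this move for a point $u$ attaining $\operatorname{gap}(x)$.

**Lemma A.3.** *Suppose $f(x)-\min f\le A\operatorname{gap}(x)+B$ on $\mathcal X$, where $A\ge1$ and $B\ge0$. Then the alternating algorithm satisfies*
$$f(x_T)-\min f\le B+C\Lambda A^2(1/T+\sqrt\eta)M.$$
*So does the Frank–Wolfe iteration, with $\eta=0$.*

*Proof.* Let $\tau\ge1$. Since $\mathcal X$ is a product, $\operatorname{gap}(x_\tau)=M(g_1+g_2)$, where $Mg_1$ is the gap in the group of variables just updated and $Mg_2$ is the gap in the other group. By (5), $g_1^2/(2\Lambda)\le\eta$, and the next step lowers $f$ by at least $Mg_2^2/(2\Lambda)-\eta M$. Since $g_1^2+g_2^2\ge(g_1+g_2)^2/2$,
$$f(x_{\tau+1})\le f(x_\tau)-\frac{\operatorname{gap}(x_\tau)^2}{4\Lambda M}+2\eta M.\tag{6}$$
For Frank–Wolfe steps, (6) is immediate from (5).

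Put $e_\tau=(f(x_\tau)-\min f-B)/M\le\Lambda$, $\;S=4\Lambda A^2$, and $\bar e=2\sqrt{S\eta}$. By (6), we always have $e_{\tau+1}\le e_\tau+2\eta$. If $e_\tau>\bar e$, we have $e_{\tau+1}\le e_\tau-e_\tau^2/(2S)$. So once $e_\tau\le\bar e+2\eta$, this remains true. Until then $1/e_\tau$ grows by at least $1/(2S)$ per step. Hence $e_T\le\max\{2S/T,\ \bar e+2\eta\}$. ∎

*Proof of Theorem 3.4.* Since $r_t(x,x)=1$, Lemma A.2 gives, for all $x,v$,
$$f(x)-f(v)\le\tfrac32D(x)-\tfrac12D(v)+C\kappa L\Gamma.\tag{7}$$
Together with (4), this shows $f(x)-\min f\le3\kappa\operatorname{gap}(x)+C\kappa^2(D^*+L\Gamma)$. Lemma A.3 now bounds $f(x_T)-\min f$. Next apply (7) with $x$ a minimizer of $D$ and $v=x_T$. This gives $D(x_T)\le2(f(x_T)-\min f)+3D^*+C\kappa L\Gamma$. ∎

*Proof of Corollary 3.5.* Let $D'$ and $\Gamma'$ refer to the sample, with $\delta=1/20$. For fixed $v$, the numbers $D_t(v)\in[0,L+1]$ are deterministic. Chernoff bounds remain valid without replacement (Hoeffding, 1963). With the net of Lemma A.2 for $M'$ responses, they show that with probability at least $19/20$,
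$$\Big|\frac{D'(v)}{M'}-\frac{D(v)}M\Big|\le\frac{D(v)}{2M}+\frac{CL\Gamma'}{M'}\qquad\text{for all }v\in\mathcal X.$$
Apply Theorem 3.4 to the sample. Then use the display for $v=x_T$ and for a minimizer of $D$. We get
$$D(x_T)/M\le C\kappa^2\big(D^*/M+L\Gamma'/M'\big)+K^C/T,$$
which proves the error bound. A step computes one gradient and maximizes a linear function separately for each examinee and item. For the 2PL model this takes time $O(M'+n+m)$. ∎

### A.4 Exact Optimality for the 2PL Model

In this subsection, $c,C>0$ depend on the box and on $\omega$. Let $Z(x)$ be the $m\times n$ logit matrix and $P=\sigma(Z(x^*))$. A *block* $B$ is an examinee or an item. Its coordinates are $x_B=\theta_j$ or $x_B=(d_i,s_i)$, and its number of responses is $N_B=m$ or $N_B=n$, respectively.

A *rescaling* maps all $\theta_j,d_i,s_i$ to $\alpha\theta_j+\beta,\ \alpha d_i+\beta,\ \alpha s_i$, where $\alpha>0$. It preserves $Z$ and $f$, and it divides $\nabla f$ by $\alpha$. It may leave $\mathcal X$. If $\alpha,1/\alpha,|\beta|\le C$, it stays in a larger fixed box, where Lemma 3.1 still applies.

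**Lemma A.4.** *Let $x,u\in\mathcal X$, where the abilities of $u$ have variance at least $\omega/2$. Then $x$ has a rescaling $x'$, with $\alpha,1/\alpha,|\beta|\le C$, such that*
$$\sum_BN_B|x'_B-u_B|^2\le C\|Z(x)-Z(u)\|_F^2.$$

*Proof.* Let $\Delta=Z(x)-Z(u)$, and let $i_0$ index a row of least norm. Rescale $x$ so that item $i_0$ has the same parameters as in $u$. Then $\theta_j'-\theta_j^u=s^u_{i_0}\Delta_{i_0j}$, so $m\|\theta'-\theta^u\|^2\le C\|\Delta\|_F^2$. For every item $i$,
$$(a_i'-a_i^u)\theta^u-(b_i'-b_i^u)\mathbf 1=\Delta_i-a_i'(\theta'-\theta^u).$$
By the variance bound, the left side has squared norm at least $cn|x_i'-u_i|^2$. Sum over $i$. ∎

*Proof of Theorem 3.6.* Put $\zeta^2=\ln(mn)/\min\{m,n\}$. We may assume that $\zeta$ is below any given constant. With probability $1-C/(mn)$, Theorem 3.2 holds for $\delta=1/(mn)$, the spectral norm of $Y-P$ is at most $C\zeta\sqrt{mn}$, and all the averages
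$$\frac1m\sum_ia_i^*(Y-P)_{ij},\qquad\frac1n\sum_j(Y-P)_{ij},\qquad\frac1n\sum_j\theta_j^*(Y-P)_{ij}\tag{8}$$
are $O(\zeta)$. The last two statements follow from the matrix Bernstein inequality (Tropp, 2012) and from Hoeffding's inequality. We work on this event.

*Step 1: some global minimizer has gradient zero.* Let $x$ minimize $f$ on $\mathcal X$. Theorem 3.2 gives $D(x)\le C\zeta^2mn$. The logits are bounded, so $\|Z(x)-Z(x^*)\|_F^2\le C\zeta^2mn$. Let $\hat x$ be the rescaling of $x$ from Lemma A.4 with $u=x^*$, and put $e_B=\hat x_B-x^*_B$. The mean of $|e_B|^2$ is $O(\zeta^2)$, both over examinees and over items.

Fix a block $B$. In $\nabla_Bf(\hat x)$, replace all other blocks by their true values. Each summand is Lipschitz, so by Cauchy–Schwarz the change is $O(\zeta N_B)$. Next replace $Y$ by $P$. The change is $N_B$ times a bounded linear combination of averages in (8), and is again $O(\zeta N_B)$.

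By Lemma 3.1, the inner product of the resulting vector with $e_B$ is a sum of terms $r_t(\sigma(z_t)-\sigma(z^*_t))(z_t-z_t^*)$ over the responses of $B$. Here $z_t$ is the logit with $\hat x_B$ in block $B$ and true values elsewhere. This sum is at least $cN_B|e_B|^2$, where for an item we use the variance bound. Thus, for a constant $C_1$,
$$\langle\nabla_Bf(\hat x),e_B\rangle\ge cN_B|e_B|\,\big(|e_B|-C_1\zeta\big).\tag{9}$$

The vector $G_B=\nabla_Bf(x)$ is a positive multiple of $\nabla_Bf(\hat x)$. We have $\langle G_B,e_B\rangle\ge-C_1\zeta|G_B|$, by (9) if $|e_B|\ge C_1\zeta$ and by Cauchy–Schwarz otherwise. Since $x$ is stationary and the ball of radius $\omega$ around $x_B^*$ is feasible, also $\langle G_B,x^*_B-x_B\rangle\ge\omega|G_B|$. Adding these bounds over all blocks gives
$$\langle\nabla f(x),\hat x-x\rangle\ge(\omega-C_1\zeta)\sum_B|G_B|.$$
The segment from $x$ to $\hat x$ consists of rescalings of $x$, so the left side is zero. For $C_1\zeta<\omega$ we conclude that $\nabla f(x)=\nabla f(\hat x)=0$. Now (9) gives $|e_B|\le C_1\zeta$ for all $B$. Hence $\hat x$ lies in $\mathcal X$, is a global minimizer, and has ability variance at least $\omega/2$.

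*Step 2: comparison with $\hat x$.* Let $E=\sigma(Z(\hat x))-Y$. Its spectral norm satisfies
$$\|E\|\le\|\sigma(Z(\hat x))-P\|_F+\|P-Y\|\le C\zeta\sqrt{mn}.$$
The equation $\nabla f(\hat x)=0$ says that $E\mathbf 1=0$, $E\hat\theta=0$ and $\hat a^TE=0$.

Now let $x\in\mathcal X$ be arbitrary and $\Delta=Z(x)-Z(\hat x)$. Let $x'$ be the rescaling of $x$ from Lemma A.4 with $u=\hat x$. The three equations imply, for any weights $w_i$,
$$\sum_iw_i\langle E_i,\Delta_i\rangle=\sum_i(w_ia_i'-\hat a_i)\,\langle E_i,\theta'-\hat\theta\rangle.$$
Both for $w_i=1$ and for $w_i=a_i'/\hat a_i$ we have $|w_ia_i'-\hat a_i|\le C|a_i'-\hat a_i|$. In both cases Lemma A.4 yields
$$\Big|\sum_iw_i\langle E_i,\Delta_i\rangle\Big|\le C\|E\|\,\|a'-\hat a\|\,\|\theta'-\hat\theta\|\le C\zeta\|\Delta\|_F^2.\tag{10}$$

Taylor expansion in the logits, together with (10) for $w_i=1$, gives
$$c\|\Delta\|_F^2\le f(x)-f(\hat x)\le C\|\Delta\|_F^2.\tag{11}$$
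The weights of Lemma 3.1 are $r_i=a_i/\hat a_i=\alpha a_i'/\hat a_i$. So the second case of (10) gives
$$\langle\nabla f(x),x-\hat x\rangle=\sum_ir_i\big\langle\sigma(Z_i(x))-\sigma(Z_i(\hat x)),\Delta_i\big\rangle+\sum_ir_i\langle E_i,\Delta_i\rangle\ge c\|\Delta\|_F^2.$$
With (11), this proves $f(x)-\min f\le C\operatorname{gap}(x)$. By (11), every minimizer has $\Delta=0$, and by Lemma A.4 it is a rescaling of $\hat x$. The last claim follows from Lemma A.3, since bounded logits imply $\min f\ge cmn$. ∎

### A.5 Hardness of Approximation for the 2PL Model

Both of our reductions use *$q$-fold cloning*. Replace every item and every examinee by $q$ copies. Replace every observed pair by all $q^2$ pairs of copies, with the same success probability. Suppose a solution of the cloned instance has error $D$. Choosing one copy of each item and examinee at random gives a solution of the original instance with expected error $D/q^2$. The method of conditional expectations finds a choice with at most this error in polynomial time.

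*Proof of Proposition 3.7.* Take a simple digraph on $N$ vertices whose minimum feedback arc set has size $\phi\ge1$. The vertices are the examinees. Each arc $(j,j')$ is an item that $j$ fails and $j'$ solves. The responses are deterministic, so $D=f$. Use the box $R=N^2$, $a\in[N^{-4},N]$.

In any solution, an arc with $\theta_{j'}\le\theta_j$ costs at least $2\ln2$. Sorting by ability thus gives an order with at most $f/(2\ln2)$ backward arcs.

Conversely, let the abilities be the positions in an optimal order. A forward arc costs at most $2e^{-N/2}$ with $a=N$ and $b=a(\theta_j+\theta_{j'})/2$. A backward arc costs at most $2\ln2+2N^{-3}$ with $a=N^{-4}$ and $b=0$. So $\min f\le2\phi\ln2+o(1)$.

Now clone. The optimum is at most $q^2\min f$. The additive term in the guarantee is $N^{O(1)}q\ln q$, which is $o(q^2)$ for a suitable $q=N^{O(1)}$. Undoing the cloning gives an order with at most $\rho\phi+o(1)$ backward arcs. ∎

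### A.6 Hardness of Learning the 3PL Model

Put $g=c/(1-c)\in[0,1]$. The odds of solving a 3PL item are $o=g+(1+g)e^{a\theta-b}$. Equivalently,
$$a\theta-b=\ln(o-g)-\ln(1+g).\tag{12}$$
An item is specified by the examinees who answer it and by their odds. It *fits* if its parameters reproduce these odds exactly. By (12), the abilities of these examinees are then an increasing affine image of the numbers $\ln(o_l-g)$.

**Lemma A.5.** *Let $o_1<\dots<o_h$, and let $w\ne0$ satisfy $\sum_lw_l=0$. Then $\Phi(g)=\sum_lw_l\ln(o_l-g)$ has at most $h-2$ zeros in $(-\infty,o_1)$.*

*Proof.* The derivative $\Phi'$ is a non-zero rational function whose numerator has degree at most $h-2$. Also $\Phi(g)\to0$ as $g\to-\infty$. By Rolle's theorem, $\Phi'$ has at least as many zeros in the interval as $\Phi$. ∎

**Linear Equations.** For $\rho\in(0,1)$, the gadget $[j_1,j_2,j_3;\rho]$ consists of two items, indexed by $g_0\in\{0,1\}$. Both are answered by the three examinees, with odds $g_0+2$, $\;g_0+2e^\rho$ and $g_0+2e$.

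**Lemma A.6.** *If both items fit, then $\theta_{j_1}<\theta_{j_3}$ and $\theta_{j_2}=(1-\rho)\theta_{j_1}+\rho\theta_{j_3}$. Conversely, under these two conditions both items fit with $g=g_0$, $\;a=1/(\theta_{j_3}-\theta_{j_1})$, and some $b$ with $|b|\le|a\theta_{j_1}|+\ln2$.*

*Proof.* If an item with odds $o_1<o_2<o_3$ fits, then the abilities are increasing and
$$\frac{\theta_{j_2}-\theta_{j_1}}{\theta_{j_3}-\theta_{j_1}}=\frac{\ln(o_2-g)-\ln(o_1-g)}{\ln(o_3-g)-\ln(o_1-g)}.$$
By Lemma A.5, the right side is injective in $g<o_1$. It lies in $(0,1)$ and tends to $1$ as $g\to o_1$, so it is increasing. It equals $\rho$ at $g=g_0$. Hence the item with $g_0=0$ forces a ratio of at least $\rho$, and the item with $g_0=1$ forces a ratio of at most $\rho$. The converse follows from (12). ∎

**The Construction.** We reduce from positive 1-in-3-SAT, in which each clause requires exactly one of three variables to be true. By the PCP theorem (Arora et al., 1998) and the clause-by-clause reduction of Schaefer (1978), there is $\nu>0$ such that it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a $\nu$ fraction of the clauses. Variables may repeat within a clause.

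Define
$$U(g)=\frac{\ln(3-g)-\ln(2-g)}{\ln(5-g)-\ln(2-g)},\qquad V(g)=\frac{\ln(4-g)-\ln(2-g)}{\ln(5-g)-\ln(2-g)}.$$
Then $U(0)\approx0.4425$, $U(1)=0.5$, $V(0)\approx0.7565$ and $V(1)\approx0.7925$. Define $\lambda\approx0.626$ and $\alpha\approx1.283$ by
$$V(g)=\lambda U(g)+(1-\lambda)\alpha\qquad\text{for }g\in\{0,1\}.\tag{13}$$
Let $\beta=(\lambda U(1)+2V(0))/(2+\lambda)\approx0.695$.

The examinees are four anchors $\mathsf O,\mathsf I,\mathsf A,\mathsf B$, two examinees $\mathsf U_v,\mathsf V_v$ for each variable $v$, and one examinee $\mathsf W$ for each clause. Each clause $(v_1,v_2,v_3)$ receives its own copy of the following items.

1. The gadgets $[\mathsf O,\mathsf I,\mathsf A;1/\alpha]$ and $[\mathsf O,\mathsf B,\mathsf I;\beta]$.
2. For $v=v_1,v_2,v_3$: one item answered by $\mathsf O,\mathsf U_v,\mathsf V_v,\mathsf I$ with odds $2,3,4,5$, and the gadget $[\mathsf U_v,\mathsf V_v,\mathsf A;1-\lambda]$.
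3. The gadgets $[\mathsf U_{v_1},\mathsf W,\mathsf V_{v_2};\frac1{1+\lambda}]$ and $[\mathsf W,\mathsf B,\mathsf V_{v_3};\frac1{2+\lambda}]$.

This makes $54$ observed pairs per clause. Given any parameters, we *decode* $v$ as true if $\theta_{\mathsf U_v}-\theta_{\mathsf O}>0.47\,(\theta_{\mathsf I}-\theta_{\mathsf O})$.

**Lemma A.7.** *There is $\varepsilon_1>0$, depending only on the box, such that the decoded assignment satisfies every clause whose $54$ pairs have total KL error below $\varepsilon_1$. If the formula is satisfiable, then all items fit simultaneously for some parameters in the box.*

*Proof.* Suppose first that all items of a clause fit. Normalize the abilities affinely so that $\theta_{\mathsf O}=0$ and $\theta_{\mathsf I}=1$. Part 1 gives $\theta_{\mathsf A}=\alpha$ and $\theta_{\mathsf B}=\beta$. Part 2 gives $(\theta_{\mathsf U_v},\theta_{\mathsf V_v})=(U(g_v),V(g_v))$ for some $g_v\in[0,1]$ that solves the equation in (13). After clearing the denominator, Lemma A.5 shows that this equation has at most two solutions. Hence $g_v\in\{0,1\}$, and $g_v$ is the decoded value of $v$. Part 3 gives
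$$\lambda U(g_{v_1})+V(g_{v_2})+V(g_{v_3})=(2+\lambda)\beta=\lambda U(1)+2V(0).$$
Since $V(1)-V(0)=\lambda(U(1)-U(0))>0$, this is equivalent to $g_{v_1}+g_{v_2}+g_{v_3}=1$. So the clause is satisfied.

The error of a clause is a continuous function of a constant number of parameters, which range over a compact set. On its zero set, none of the three decoding comparisons is an equality. The clause is therefore satisfied on an open neighborhood of the zero set. Outside this neighborhood the error is bounded below by some $\varepsilon_1>0$. A clause with repeated variables is the special case in which some of these parameters coincide.

Conversely, given a satisfying assignment, use the normalized abilities above. Then $\theta_{\mathsf W}\in[0.635,0.658]$, and the three abilities in each gadget are increasing. Apply the map $\theta\mapsto4\theta-2.5$. All abilities now lie in $[-2.5,2.7]$, and $\theta_{j_3}-\theta_{j_1}\in[0.39,5.2]$ in every gadget. The items with four examinees need $a=\frac14\ln\frac{5-g_v}{2-g_v}\in[0.22,0.35]$. So every item fits with $a\in[0.19,2.6]$. The lowest ability $\theta$ of every item satisfies $|a\theta|<1$, and hence $|b|<2$. ∎

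*Proof of Theorem 3.8.* Let the formula have $J$ clauses, and let $N$ be the number of items and examinees constructed. Clone with $q=N^{\lceil2/\zeta\rceil}$. Then $M=54Jq^2\ge(qN)^{2-\zeta}$. Draw independent responses with the prescribed odds. These odds are computable constants, and rounding the probabilities to $O(\log M)$ bits changes the joint distribution by $o(1)$ in total variation.

Run the supposed algorithm with $\varepsilon_0=\nu\varepsilon_1/60$, undo the cloning, and decode. Accept if fewer than $\nu J$ clauses are violated.

If the formula is satisfiable, the responses follow a 3PL model in the box by Lemma A.7. With probability at least $2/3-o(1)$, the uncloned solution then has error at most $54J\varepsilon_0<\nu J\varepsilon_1$, and we accept. If every assignment violates at least $\nu J$ clauses, we never accept. Thus $\mathrm{NP}=\mathrm{RP}$. ∎

### A.7 A Convex Item Family for the 3PL Model

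*Proof of Theorem 3.9.* Constants in this proof depend only on the box.

*Analyticity.* Fix a 3PL item. As $\theta$ ranges over $[-R,R]$, the logit $z=\ln o$ of its success probability ranges over an interval $I\subseteq[-L_0,L_0]$ with $L_0=O(1)$. By (12), the inverse curve $Q_0$ satisfies
$$Q_0'(z)=\frac1{a(1-ge^{-z})}.$$
On $I$, the quantity $1-ge^{-z}=(1+g)e^{a\theta-b-z}$ is bounded below by a positive constant. So there are constants $\rho\in(0,1/3)$ and $C_0$ such that $Q_0'$ is holomorphic and bounded by $C_0$ within complex distance $3\rho$ of $I$. At the real points of this region it is at least $c_0=1/a_+$. By Cauchy's estimates, the $l$-th derivative of $Q_0'-c_0$ is $O(l!\rho^{-l})$ within real distance $2\rho$ of $I$, uniformly in $l$.

*Periodic extension.* We use a standard cutoff (Hörmander, 1983, Section 1.3). For an integer $q\ge2$, let $\chi$ be the indicator of the $\rho$-neighborhood of $I$, convolved with $q$ uniform densities on $[-\rho/q,\rho/q]$. Then $0\le\chi\le1$, $\;\chi=1$ on $I$, and $\chi=0$ beyond distance $2\rho$ from $I$. Differentiating one factor at a time gives $|\chi^{(l)}|\le(q/\rho)^l$ almost everywhere for $l\le q$.

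Let $h=c_0+\chi\,(Q_0'-c_0)$ on $[-L_0-1,L_0+1]$, extended with period $\Pi=2L_0+2$. Then $c_0\le h\le C_0$, and $h=Q_0'$ on $I$. Leibniz's rule and $l!\le q^l$ give $|h^{(q)}|=O((2q/\rho)^q)$. The $l$-th Fourier coefficient of $h$ is therefore $O\big((q\Pi/(\pi\rho|l|))^q\big)$.

Let $\tilde h$ be the Fourier series of $h$ truncated at degree $k_0=\lceil eq\Pi/(\pi\rho)\rceil=O(q)$. Then
$$\|h-\tilde h\|_\infty=O\Big(e^{-q}\sum_{l>k_0}(k_0/l)^q\Big)=O\Big(\frac{e^{-q}k_0}{q-1}\Big)=O(e^{-q}).$$
For $q$ above a constant, $c_0/2\le\tilde h\le2C_0$. Let $Q$ be the antiderivative of $\tilde h$ that agrees with $Q_0$ at one point of $I$. Then $|Q(0)|\le R+2C_0L_0$, and $|Q-Q_0|=O(e^{-q})$ on $I$. For a suitable $q=O(\log(1/\gamma))$, it follows that $|Q^{-1}-Q_0^{-1}|\le\gamma$ on $[-R,R]$.

*The family.* Let $\mathcal Q$ consist of all $Q$ such that

- $Q'$ is a trigonometric polynomial of period $\Pi$ and degree at most $k_0$,
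- $c_0/2\le Q'\le2C_0$ at $C_1k_0$ equally spaced points of the period, and
- $|Q(0)|\le R+2C_0L_0$.

Bernstein's inequality gives $\|Q''\|_\infty\le(2\pi k_0/\Pi)\|Q'\|_\infty$. For a large integer constant $C_1$, this implies $c_0/4\le Q'\le4C_0$ everywhere and $|Q''|=O(k_0)$. Thus $\mathcal Q$ is a polytope with $O(k_0)$ facets, and it is a convex item family with $k=2k_0+2$, $\;\kappa,L=O(1)$ and $K=O(k_0)$.

It contains the approximation of every 3PL item constructed above. Since $D_t$ is $1$-Lipschitz in the logit, $D^*\le D^*_{\rm 3PL}+\gamma M$.

Statement 1 now follows from Theorem 3.2. Statement 2 follows from Corollary 3.5 with accuracy $\varepsilon/2$ and with $\gamma$ a small constant multiple of $\varepsilon$. A Frank–Wolfe step solves one linear program of size $O(\log(1/\varepsilon))$ per item and evaluates $Q^{-1}$ by bisection once per sampled response. Doing both to precision $\varepsilon^{O(1)}$ takes polylogarithmic time each and preserves (6) with $\eta\le\varepsilon^3$, which affects only the constants. ∎
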